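# A TWO-SIDED GLOBAL ERROR BOUND FOR SEPARABLE CONVEX PERTURBATION OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear program is often solved approximately by adding $\epsilon$ times a separable convex function to its cost, with the constraints met only up to a change of the right-hand side from $b$ to $b^\epsilon$. Tseng bounded the resulting error from above, for small $\epsilon$ and smooth strictly convex functions. For the usual choices, his bound has Hölder exponent $1/2$. We determine the error for programs in standard form, up to factors that depend only on the constraint matrix. We assume that the function is closed and is finite at positive vectors, that the limiting solution set is nonempty, and that the perturbed problem has a feasible point of finite cost. The Hausdorff distance between the perturbed and limiting solution sets is then of exact order $r(\epsilon)+\|b^\epsilon-b\|$, where $r$ is given by a formula in the one-sided derivatives of the function. This holds for every $\epsilon>0$ when the perturbed solution is unique, and for all but countably many $\epsilon$ in general. Both constants in the upper bound are best possible for every matrix. We also answer two questions left open by Tseng.

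## 1 Introduction

This paper concerns how far the solutions of a linear program move when its cost is regularized and its right-hand side is changed.

Let (P) be the linear program

$$\begin{array}{ll}\text{minimize} & c^Tx\\ \text{subject to} & Ax=b,\ x\ge 0,\end{array}$$

where $A\in\Re^{m\times n}$ has rank $m$ and $1\le m<n$. Its solution set $S$ is assumed nonempty. The regularizing function is

$$f(x)=f_1(x_1)+\cdots+f_n(x_n),$$

where each $f_j:\Re\to\Re\cup\{\infty\}$ is convex, lower semicontinuous, finite on $(0,\infty)$, and infinite on $(-\infty,0)$. For $\epsilon>0$, the perturbed problem $(P^\epsilon)$ is

$$\begin{array}{ll}\text{minimize} & F^\epsilon(x):=c^Tx+\epsilon f(x)\\ \text{subject to} & Ax=b^\epsilon,\ x\ge 0.\end{array}$$

We write $S^\epsilon$ for its solution set and put $\Delta^\epsilon:=b^\epsilon-b$. Let $J^*$ be the set of indices $j$ such that $x_j>0$ for some $x\in S$, and let $N$ be its complement. The limiting solution set is

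$$S^*:=\arg\min\Big\{\sum_{j\in J^*}f_j(x_j):x\in S\Big\}.$$

*Throughout, we assume that $S^*$ is nonempty and that $(P^\epsilon)$ has a feasible point at which $f$ is finite.* When $S^\epsilon$ and $S^*$ are singletons, their elements are called $x^\epsilon$ and $x^*$.

Inequality constraints are covered by adding slack variables with $f_j=0$ on $[0,\infty)$. Our upper bounds then apply to the original variables as they stand. Our lower bounds refer to the vector that includes the slacks. When $b^\epsilon=b$, they pass to the original variables with a factor depending only on the matrix.

Three choices of $f_j$ have received most of the attention. For the quadratic function

$$f_j(\xi)=\xi^2/2, \tag{1}$$

one has $x^\epsilon=x^*$ when $b^\epsilon=b$ and $\epsilon$ is small [MaM79, Man84]; see also [FrT07]. González-Sanz and Nutz [GoN24] found the exact threshold for bounded feasible sets. The logarithm

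$$f_j(\xi)=-\ln\xi \tag{2}$$

gives the central path. Its limiting behavior is analyzed in [AdM91, Gul94], and its dependence on $b$ in [HSZ97]. For the entropy

$$f_j(\xi)=\xi\ln\xi, \tag{3}$$

Cominetti and San Martín [CoS94] proved exponential convergence. Weed [Wee18] gave an explicit upper bound for bounded feasible sets, with lower bounds on particular instances. Müller, Çaycı and Montúfar [MCM24] improved his exponent for polytopes in the simplex, and reported that their exponent is not always tight. Morikuni, Sakakibara and Takatsu [MST23] extended Weed's upper bound to a class of smooth Bregman regularizers for transportation problems. Asymptotic rates for another such class appear in [CFIM07]. These rate estimates keep the right-hand side fixed.

The closest earlier result is that of Tseng [Tse99, Proposition 2], who treats inequality constraints, general $f_j$, and $b^\epsilon\to b$. He assumes that each nonslack $f_j$ is strictly convex and continuously differentiable on $(0,\infty)$, and that (P) has a feasible point at which no $f_j'$ equals $-\infty$. Let $N_\infty$ be the set of $j\in N$ for which the slope of $f_j$ tends to $-\infty$ at $0$. Tseng shows that, along any bounded sequence of solutions with $\epsilon\to0$, there are $\rho,\tau>0$ such that eventually

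$$\begin{gathered}x_j^\epsilon\le (f_j')^{-1}(-\rho/\epsilon)\quad\forall j\in K,\\ \sum_{j\notin N_\infty}(x_j^\epsilon-x_j^*)\big(f_j'(x_j^\epsilon)-f_j'(x_j^*)\big)+\|x^\epsilon_{N_\infty\setminus K}\|\le\tau\big(\|\Delta^\epsilon\|+\|x_K^\epsilon\|\big)\end{gathered} \tag{4}$$

for some $K\subseteq N_\infty$ that may vary with $\epsilon$. To turn (4) into a power bound on $\|x^\epsilon-x^*\|$, he assumes local uniform convexity. For (1)–(3), the outcome is the square root of the right-hand side. He leaves open whether convergence to $S^*$ holds without the boundedness assumption, and whether $K$ can be fixed when the $f_j$ are identical.

We first replace the left-hand side of the second inequality in (4) by the distance itself (Proposition 1). The new bound is global and needs no differentiability, strict convexity or boundedness, so it answers the first question for convex $f_j$. Our main result (Proposition 2) is a two-sided estimate. When the solutions are unique, it reads

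$$\max\Big\{r(\epsilon),\ \frac{\|\Delta^\epsilon\|}{\|A\|}\Big\}\ \le\ \|x^\epsilon-x^*\|\ \le\ \kappa\,r(\epsilon)+\chi\|\Delta^\epsilon\|\qquad\forall\epsilon>0.$$

Here $r(\epsilon)$ is obtained by inverting the value of a one-parameter linear program. The constants $\kappa$ and $\chi$ depend only on $A$, and neither can be lowered for any $A$ (Proposition 3). We know of no earlier estimate for general separable convex $f$ that is tight, up to such constants, on every instance. Proposition 4 describes $r(\epsilon)$ for small $\epsilon$. Proposition 5 answers the second question: $K$ cannot always be fixed, even for identical $f_j$ and $b^\epsilon=b$.

Some of our tools are classical. Conformal vectors come from Rockafellar [Roc69]. Lemma 1 is a variant of the theorem of Ben-Tal and Teboulle [BeT90] on convex hulls of basic solutions. The exchange argument in Lemma 2 is standard in sensitivity and proximity theory for separable convex programs [GrV85, HoS90, GGZ98], and we do not claim Lipschitz dependence on the right-hand side as new in itself. Our use of slopes taken at a fixed distance from a point is in the spirit of the scaled approximations in [HoS90].

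As to notation, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and $\|\cdot\|_1$ is the sum norm. The distance $\operatorname{dist}$ and the Hausdorff distance $d_H$ use the maximum norm, and are infinite if one of the sets is empty. For an index set $K$, $x_K$ is the corresponding subvector and $A_K$ the column submatrix. Norms and maxima over an empty index set are $0$. The left and right derivatives of $f_j$ on $(0,\infty)$ are $f_j^-$ and $f_j^+$. A vector $g$ *conforms to* $d$ if $g_jd_j>0$ whenever $g_j\ne0$. A *basis* is a set $B$ of $m$ indices with $A_B$ nonsingular. The $n\times m$ matrix $G_B$ maps $y$ to the vector equal to $A_B^{-1}y$ on $B$ and to zero elsewhere. We set

$$\kappa:=\max_B\|I-G_BA\|,\qquad \chi:=\max_B\|G_B\|.$$

Thus $\kappa$ is the larger of $1$ and the greatest absolute row sum of the nonbasic part of a simplex tableau. It is a relative of the circuit imbalance measures in [ENV21]. If $A$ is totally unimodular, then $\kappa\le n-m$ and $\chi\le m$.

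## 2 A Linear Upper Bound for Solutions of Perturbed Problem

In this section we strengthen (4) and deduce convergence to $S^*$.

We need two vectors of multipliers. By the strict complementarity theorem [GoT56], there is an $s\in c+\operatorname{range}(A^T)$ with $s_{J^*}=0$ and $s_N>0$. Hence

$$c^Tg=s_N^Tg_N\quad\text{whenever }Ag=0, \tag{5}$$

and $S=\{x\ge0:Ax=b,\ x_N=0\}$.

Averaging points of $S$ gives an $\bar x\in S$ with $\bar x_{J^*}>0$. So the problem that defines $S^*$, viewed in the variables $x_{J^*}$, has linear equality constraints, a finite value, and a feasible point interior to the domain of its objective. Such a problem has a Kuhn–Tucker vector [Roc70, Theorems 28.1 and 28.2]. That is, there is a $v\in\operatorname{range}(A^T)$ with

$$S^*=\{x\in S:\ x_j\text{ minimizes }\xi\mapsto f_j(\xi)-v_j\xi\text{ for all }j\in J^*\}. \tag{6}$$

[If $J^*$ is empty, take $v=0$.] Fix any such $s$ and $v$, and define

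$$\psi_j(u):=\sup\big(\{0\}\cup\{\xi>0:f_j^-(\xi)\le u\}\big).$$

The function $\psi_j$ is nondecreasing and tends to $0$ as $u\to-\infty$. If $f_j$ is strictly convex and differentiable, it agrees with $(f_j')^{-1}$ on the range of $f_j'$.

**Lemma 1** *Let $d\in\Re^n$ and $K\subseteq\{1,\dots,n\}$. Suppose that no nonzero $g$ with $Ag=0$ and $g_K=0$ conforms to $d$. Then*

$$\|d\|\le\kappa\|d_K\|+\chi\|Ad\|.$$

**Proof.** Write $d=p+q$, where $p$ vanishes on $K$ and $q$ vanishes off $K$. The polyhedron

$$Q:=\{y:Ay=Ap,\ y\text{ conforms to }p\}$$

contains $p$, and its recession cone is $\{0\}$ by hypothesis. So $p$ is a convex combination of vertices of $Q$.

The columns of $A$ in the support of a vertex are linearly independent, since otherwise the vertex could be moved both ways within $Q$. Extending this support to a basis $B$ shows that the vertex is $G_BAp$. Therefore, for some weights $\omega_B\ge0$ with sum $1$,

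$$d=q+\sum_B\omega_BG_B(Ad-Aq)=\sum_B\omega_B\big[(I-G_BA)q+G_BAd\big].$$

Taking norms proves the claim. ∎

**Lemma 2** *Let $z\in S^\epsilon$, and let $x$ minimize $\|z-x\|_1$ over the closed set $S^*$. Then no nonzero $g$ with $Ag=0$ and $g_N=0$ conforms to $z-x$.*

**Proof.** Suppose $g$ is such a vector, scaled so that $|g_j|\le|z_j-x_j|$ for all $j$. The numbers $x_j+g_j$ and $z_j-g_j$ lie between $x_j$ and $z_j$, and their sum is $x_j+z_j$. By convexity,

$$f_j(x_j+g_j)+f_j(z_j-g_j)\le f_j(x_j)+f_j(z_j)<\infty\qquad\forall j\in J^*.$$

By (5), $c^Tg=0$. Since $z-g$ is feasible for $(P^\epsilon)$, the optimality of $z$ gives $\sum_{j\in J^*}f_j(z_j-g_j)\ge\sum_{j\in J^*}f_j(z_j)$. It follows that $\sum_{j\in J^*}f_j(x_j+g_j)\le\sum_{j\in J^*}f_j(x_j)$. As $x+g\in S$, we get $x+g\in S^*$. But $x+g$ is closer to $z$ than $x$ is in the sum norm. ∎

**Proposition 1** *Let $\epsilon>0$ and $z\in S^\epsilon$, and put $K:=\{j\in N:z_j\le\psi_j(v_j-s_j/\epsilon)\}$. Then*

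$$\operatorname{dist}(z,S^*)\ \le\ \kappa\|z_K\|+\chi\|\Delta^\epsilon\|\ \le\ \kappa\max_{j\in N}\psi_j(v_j-s_j/\epsilon)+\chi\|\Delta^\epsilon\|. \tag{7}$$

*In particular, if $\epsilon\to0$ and $b^\epsilon\to b$, then the distance to $S^*$ tends to $0$ along every sequence of solutions of $(P^\epsilon)$, bounded or not.*

**Proof.** Choose $x$ as in Lemma 2. Since $x_K=0$ and $A(z-x)=\Delta^\epsilon$, it is enough to check the hypothesis of Lemma 1 for $d=z-x$.

Suppose that a nonzero $g$ with $Ag=0$ and $g_K=0$ conforms to $d$. Then $g_N\ge0$ because $d_N\ge0$, and $g_N\neq0$ by Lemma 2. Put

$$\phi_j(\xi):=f_j(\xi)-(v_j-s_j/\epsilon)\xi,$$

and let $\delta>0$ be small.

For $j\in J^*$, the point $x_j$ minimizes $\phi_j$ by (6), and $z_j-\delta g_j$ lies between $x_j$ and $z_j$. Thus $\phi_j(z_j-\delta g_j)\le\phi_j(z_j)$. For $j\in N$ with $g_j>0$, we have $j\notin K$, so $z_j>0$ and the left derivative of $\phi_j$ at $z_j$ is positive. Thus $\phi_j(z_j-\delta g_j)<\phi_j(z_j)$.

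Using $v^Tg=0$ and (5), we obtain

$$F^\epsilon(z-\delta g)-F^\epsilon(z)=\epsilon\sum_{j=1}^n\big[\phi_j(z_j-\delta g_j)-\phi_j(z_j)\big]<0.$$

Since $z-\delta g$ is feasible, this contradicts $z\in S^\epsilon$. ∎

To compare with (4), adopt Tseng's hypotheses and fix $\rho>0$ with $\rho<s_j$ for all $j\in N$. For small $\epsilon$, we have $v_j-s_j/\epsilon\le-\rho/\epsilon$ on $N$. Also, $\psi_j(v_j-s_j/\epsilon)=0$ on $N\setminus N_\infty$, so those indices may be deleted from $K$. This leaves a set $K\subseteq N_\infty$ with

$$x_j^\epsilon\le(f_j')^{-1}(-\rho/\epsilon)\quad\forall j\in K,\qquad \|x^\epsilon-x^*\|\le\kappa\|x_K^\epsilon\|+\chi\|\Delta^\epsilon\|. \tag{8}$$

By (6) and the definition of $N_\infty$, the derivative $f_j'$ is bounded near $x_j^*$ for each $j\notin N_\infty$. Hence (8) implies (4), and the curvature of $f$ at $x^*$ plays no part.

Convexity cannot be dropped from the last assertion of Proposition 1. Take $c=0$, the constraint $x_2-x_1=b^\epsilon$ with $b=0$ and $b^\epsilon=\epsilon\le1/2$, and

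$$f_2(\xi)=e^{-\max\{1,\xi\}},\qquad f_1(\xi)=\xi e^{-2\xi}-f_2(\xi)\qquad(\xi\ge0).$$

Then $S^*=\{0\}$. The function $\xi\mapsto f(\xi,\xi+\epsilon)$ is negative for large $\xi$ and tends to $0$, so it attains a negative minimum. It is nonnegative on $[0,1/2]$ and is everywhere at least $e^{-\xi}(\xi e^{-\xi}-\epsilon)$. Its minimizers therefore satisfy $\xi>1/2$ and $\xi e^{-\xi}<\epsilon$, and they tend to infinity as $\epsilon\to0$.

## 3 A Two-Sided Global Error Bound for Solutions of Perturbed Problem

We now identify the true size of the error. The idea is to test $x\in S^*$ for descent using slopes measured at distance $t$ from $x$.

For $x\in S^*$ and $t>0$, let

$$C(x,t):=\{g\in\Re^n:\ Ag=0,\ \ g_j\ge0\text{ whenever }x_j\le t\}.$$

For $g\in C(x,t)$, let

$$\Phi_{x,t}(g):=\sum_{j:\,g_j>0}g_jf_j^+(x_j+t)+\sum_{j:\,g_j<0}g_jf_j^-(x_j-t).$$

All the derivatives are taken at positive points, so they are finite. Define

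$$\begin{aligned}\eta(t)&:=\sup\{-\Phi_{x,t}(g):\ x\in S^*,\ g\in C(x,t),\ c^Tg\le1\},\\ r(\epsilon)&:=\inf\{t>0:\ \epsilon\,\eta(t)\le1\},\end{aligned} \tag{9}$$

with $\inf\emptyset=\infty$. Neither function involves $b^\epsilon$. If $S^*$ is a singleton, then $\eta(t)$ is the value of a linear program in the positive and negative parts of $g$.

**Lemma 3** *The function $\eta$ is finite, nonnegative and nonincreasing. For all $x\in S^*$, $t>0$ and $g\in C(x,t)$, we have $g_N\ge0$ and*

$$\Phi_{x,t}(g)\ge\sum_{j\in N}g_j\big(f_j^+(t)-v_j\big), \tag{10}$$

$$\Phi_{x,t}(g)\ge-\eta(t)\,c^Tg. \tag{11}$$

**Proof.** Since $x_N=0$, we have $g_N\ge0$. For $j\in J^*$, (6) gives $f_j^+(x_j+t)\ge v_j$, and also $f_j^-(x_j-t)\le v_j$ if $x_j>t$. Subtracting $v^Tg=0$ from $\Phi_{x,t}(g)$ now yields (10).

If $c^Tg\le1$, then (5) gives $0\le g_j\le1/s_j$ for $j\in N$. So (10) shows that $\eta(t)<\infty$, and $g=0$ shows that $\eta(t)\ge0$. As $t$ grows, $C(x,t)$ shrinks and each term of $\Phi_{x,t}(g)$ is nondecreasing. Hence $\eta$ is nonincreasing.

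Finally, $c^Tg\ge0$ by (5). If $c^Tg>0$, then (11) follows by scaling $g$. If $c^Tg=0$, then $g_N=0$, and (11) follows from (10). ∎

It follows that $r$ is nondecreasing and that $r(\epsilon)\to0$ as $\epsilon\to0$. Its right limit $r(\epsilon+)$ equals $r(\epsilon)$ for all but countably many $\epsilon$.

**Proposition 2** *For every $\epsilon>0$ and every $b^\epsilon$ for which $(P^\epsilon)$ has a feasible point of finite cost,*

$$\max\Big\{r(\epsilon),\ \frac{\|\Delta^\epsilon\|}{\|A\|}\Big\}\ \le\ d_H(S^\epsilon,S^*)\ \le\ \kappa\,r(\epsilon+)+\chi\|\Delta^\epsilon\|. \tag{12}$$

*If $r(\epsilon)<\infty$, then $S^\epsilon$ is nonempty. If $S^\epsilon$ has at most one element, as happens when all nonslack $f_j$ are strictly convex, then $r(\epsilon+)$ may be replaced by $r(\epsilon)$.*

**Proof.** We begin with the lower bound. For all $z\in S^\epsilon$ and $x\in S^*$, we have $\|\Delta^\epsilon\|=\|A(z-x)\|\le\|A\|\,\|z-x\|$. This accounts for the second term in the maximum.

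Now let $0<t<r(\epsilon)$. Then $\epsilon\eta(t)>1$, so there are $x\in S^*$ and $g\in C(x,t)$ with

$$c^Tg+\epsilon\Phi_{x,t}(g)<0.$$

Suppose that some $z\in S^\epsilon$ has $\|z-x\|<t$. For small $\delta>0$,

$$z_j<z_j+\delta g_j<x_j+t\ \text{ if }g_j>0,\qquad 0<x_j-t<z_j+\delta g_j<z_j\ \text{ if }g_j<0.$$

So $z+\delta g$ is feasible for $(P^\epsilon)$. Since the slopes of each $f_j$ are nondecreasing,

$$F^\epsilon(z+\delta g)-F^\epsilon(z)\le\delta\big(c^Tg+\epsilon\Phi_{x,t}(g)\big)<0,$$

which is impossible. Thus $\operatorname{dist}(x,S^\epsilon)\ge t$. Letting $t\uparrow r(\epsilon)$ completes the lower bound.

For the remaining claims we may assume $r(\epsilon)<\infty$. Fix $t>r(\epsilon)$, so that $\epsilon\eta(t)\le1$, and put $R:=\kappa t+\chi\|\Delta^\epsilon\|$.

Consider any $x\in S^*$ and any feasible point $z$ of $(P^\epsilon)$ with $f(z)<\infty$ and $\|z-x\|>R$. Let $K:=\{j:|z_j-x_j|\le t\}$. By Lemma 1, some nonzero $g$ with $Ag=0$ and $g_K=0$ conforms to $z-x$. Scale it so that $|g_j|\le|z_j-x_j|-t$ for all $j\notin K$. Then

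$$x_j+t\le z_j-g_j<z_j\ \text{ if }g_j>0,\qquad 0\le z_j<z_j-g_j\le x_j-t\ \text{ if }g_j<0.$$

Hence $g\in C(x,t)$, the point $z-g$ is feasible, and $\|z-g-x\|_1<\|z-x\|_1$. Monotonicity of slopes, followed by (11) and (5), gives

$$F^\epsilon(z)-F^\epsilon(z-g)\ \ge\ c^Tg+\epsilon\Phi_{x,t}(g)\ \ge\ \big(1-\epsilon\eta(t)\big)s_N^Tg_N\ \ge\ 0. \tag{13}$$

We use this construction once for each half of the Hausdorff distance.

First, fix $x\in S^*$, and let $y$ be any feasible point of $(P^\epsilon)$ of finite cost. Let $z$ minimize $\|z-x\|_1$ over the closed set of feasible points with cost at most $F^\epsilon(y)$. If $\|z-x\|>R$, then by (13) the point $z-g$ lies in that set and is closer to $x$. So $\|z-x\|\le R$. The infimum in $(P^\epsilon)$ is therefore unchanged when we restrict to the compact set of feasible points within distance $R$ of $x$. By lower semicontinuity it is attained there. Thus $S^\epsilon\ne\emptyset$ and

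$$\operatorname{dist}(x,S^\epsilon)\le R\qquad\forall x\in S^*. \tag{14}$$

If $S^\epsilon$ is a singleton, (14) already gives $d_H(S^\epsilon,S^*)\le R$, and we let $t\downarrow r(\epsilon)$.

Second, suppose that $t>r(\epsilon+)$. Then $\epsilon'\eta(t)\le1$ for some $\epsilon'>\epsilon$, and so $\epsilon\eta(t)<1$. Take any $z\in S^\epsilon$ and choose $x$ as in Lemma 2. If $\|z-x\|>R$, then (13) and the optimality of $z$ force $g_N=0$, contrary to Lemma 2. Hence $\operatorname{dist}(z,S^*)\le R$. Combining this with (14) and letting $t\downarrow r(\epsilon+)$ proves the upper bound in (12). ∎

Suppose the solutions are unique. Proposition 2 then shows that the two sources of error cannot cancel: no choice of $b^\epsilon$ brings $x^\epsilon$ closer to $x^*$ than $r(\epsilon)$. If $b^\epsilon=b$ for all $\epsilon$, it also shows that the error is monotone up to the factor $\kappa$:

$$\|x^{\epsilon'}-x^*\|\le\kappa\,\|x^\epsilon-x^*\|\qquad\text{for }0<\epsilon'\le\epsilon.$$

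In the same case, $x^\epsilon=x^*$ exactly when $\epsilon\lim_{t\downarrow0}\eta(t)\le1$. So the threshold for exact regularization, computed in [GoN24] for the quadratic function, is the limiting case $t\downarrow0$ of (9).

As an example, take the $k\times k$ assignment problem, $k\ge2$, with $b^\epsilon=b$ and one redundant equation removed. Assume that the identity matrix $x^*$ is its only solution, and that every $f_j$ equals a strictly convex differentiable function $h$. Let $\mu>0$ be the least mean weight of a cycle in the loopless complete digraph with arc weights $c_{ij}-c_{ii}$. For $t\le1/2$, the off-diagonal parts of the elements of $C(x^*,t)$ are exactly the nonnegative circulations, and

$$\Phi_{x^*,t}(g)=\big(h'(t)-h'(1-t)\big)\sum_{i\ne j}g_{ij}.$$

Decomposing a circulation into cycles gives $\eta(t)=(h'(1-t)-h'(t))/\mu$. Total unimodularity gives $\kappa\le(k-1)^2$. For the entropy (3), we conclude that

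$$\frac{1}{1+e^{\mu/\epsilon}}\ \le\ \|x^\epsilon-x^*\|\ \le\ \frac{(k-1)^2}{1+e^{\mu/\epsilon}}\qquad\forall\epsilon>0.$$

Weed [Wee18, Section 4] obtained a lower bound of this form on the objective gap for one cost matrix, which has $\mu=1/k$.

The constants in the upper bound cannot be improved, even for quadratic $f$.

**Proposition 3** *Let $A$ be any $m\times n$ matrix of rank $m$, with $1\le m<n$.*

*(a) For each $\kappa'<\kappa$, there are $b$, $c$ and strictly convex quadratic $f_j$ such that, with $\epsilon=1$ and $b^\epsilon=b$, we have $r(\epsilon)\le1$ and $\|x^\epsilon-x^*\|>\kappa'$.*

*(b) There are $b$, $c$, $\epsilon$ and $b^\epsilon$ such that, with $f_j$ given by (1), we have $r(\epsilon)=0$ and $\|x^\epsilon-x^*\|=\chi\|\Delta^\epsilon\|>0$.*

**Proof.** (a) Choose $B$ and $i$ so that the $i$th row $w^T$ of $I-G_BA$ has $\|w\|_1=\kappa$. Then $w_B=0$, and $w^Td=d_i$ whenever $Ad=0$. The vector $\bar d:=(I-G_BA)\operatorname{sgn}(w)$ satisfies

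$$A\bar d=0,\qquad \bar d_i=\|\bar d\|=\kappa,\qquad \bar d_j=\operatorname{sgn}(w_j)\quad\forall j\notin B.$$

Set $x_i^*:=0$ and $x_j^*:=\kappa$ for $j\ne i$. Let $b:=Ax^*$, and let $c$ be the $i$th unit vector. For $\delta>0$, define

$$f(x):=-2x_i+\frac12\sum_{j=1}^n(|w_j|+\delta)(x_j-x_j^*)^2\qquad(x\ge0).$$

The set $S$ consists of the feasible points with $x_i=0$, so $S^*=\{x^*\}$. For $g\in C(x^*,1)$,

$$\Phi_{x^*,1}(g)=-2g_i+\sum_j(|w_j|+\delta)|g_j|\ \ge\ -2g_i+w^Tg=-c^Tg.$$

Thus $\eta(1)\le1$ and $r(1)\le1$.

With $\epsilon=1$, the cost of a feasible point $x^*+d$ is $-d_i+\frac12\sum_j(|w_j|+\delta)d_j^2$. The point $x^*+\bar d$ is feasible, with cost at most $-\kappa/2+\delta n\kappa^2/2$. For $d=x^\epsilon-x^*$, the Cauchy–Schwarz inequality gives $d_i^2=(w^Td)^2\le\kappa\sum_j|w_j|d_j^2$. So the optimal cost is at least

$$-d_i+\frac{d_i^2}{2\kappa}=-\frac\kappa2+\frac{(d_i-\kappa)^2}{2\kappa}.$$

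Hence $(d_i-\kappa)^2\le\delta n\kappa^3$, and $d_i>\kappa'$ for small $\delta$.

(b) Choose $B$ and $\Delta$ with $\|G_B\Delta\|=\chi\|\Delta\|=1$. Let $x^*$ be the indicator vector of $B$, let $c$ be that of its complement, and put $b:=Ax^*$. The linear programs with right-hand sides $b$ and $b+\Delta$ have the unique solutions $x^*$ and $x^*+G_B\Delta$.

For (1), we have $\psi_j(u)=0$ when $u\le0$. Apply Proposition 1 to each of the two programs, keeping its right-hand side fixed. For small $\epsilon$, regularization changes neither solution. Therefore $r(\epsilon)=0$ by (12), while $b^\epsilon=b+\Delta$ gives $x^\epsilon-x^*=G_B\Delta$. ∎

## 4 Rate of Convergence of Solutions of Perturbed Problem

For small $t$, the function $\eta$ can be found up to a bounded term without knowing $S^*$. Let

$$\Pi:=\{g_N:\ Ag=0,\ g_N\ge0,\ c^Tg\le1\}.$$

This polyhedron does not depend on $f$, and it is bounded by (5).

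**Proposition 4** *As $t\downarrow0$,*

$$\eta(t)=\max_{p\in\Pi}\Big\{-\sum_{j\in N}p_jf_j^+(t)\Big\}+O(1). \tag{15}$$

*Suppose further that all $f_j$ with $j\in N_\infty$ equal one strictly convex function $h$, differentiable on $(0,\infty)$, and that some feasible point $\hat x$ of (P) has $\hat x_{N_\infty}\ne0$. Define $\rho^*$ by*

$$1/\rho^*:=\max_{p\in\Pi}\sum_{j\in N_\infty}p_j.$$

*Then $0<\rho^*<\infty$, and there is a constant $a$ such that, for all small $\epsilon$,*

$$(h')^{-1}(-\rho^*/\epsilon-a)\ \le\ r(\epsilon)\ \le\ (h')^{-1}(-\rho^*/\epsilon+a). \tag{16}$$

**Proof.** Every $g$ allowed in (9) has $g_N\in\Pi$. Since $v_N^Tp$ is bounded on $\Pi$, (10) gives the upper estimate in (15).

For the lower estimate, fix $x\in S^*$ and a number $t_0>0$ below every positive component of $x$. For each vertex $p$ of $\Pi$, choose $g$ with $Ag=0$, $g_N=p$ and $c^Tg\le1$. Adding a multiple of $\bar x-x$ to $g$ preserves these conditions. As $\bar x_{J^*}>0$, a large positive multiple makes $g_j\ge0$ whenever $x_j=0$. Then $g\in C(x,t)$ for all $t\le t_0$. The terms of $\Phi_{x,t}(g)$ with $j\in J^*$ are at most their values at $t_0$. Hence $\eta(t)\ge-\sum_{j\in N}p_jf_j^+(t)-a_p$ for some constant $a_p$. There are finitely many vertices, so (15) follows.

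Under the further hypotheses, $\Pi$ contains a positive multiple of $\hat x_N$, so $0<\rho^*<\infty$. For $j\in N\setminus N_\infty$, the slope $f_j^+(t)$ stays bounded as $t\downarrow0$, whereas $h'(t)\to-\infty$. So (15) gives a constant $a$ with

$$|\rho^*\eta(t)+h'(t)|\le a$$

for all small $t$. Let $\epsilon$ be small. At $t=(h')^{-1}(-\rho^*/\epsilon+a)$ we get $\epsilon\eta(t)\le1$. At every positive $t<(h')^{-1}(-\rho^*/\epsilon-a)$ we get $\epsilon\eta(t)>1$. This proves (16). ∎

Suppose that every nonslack $f_j$ equals $h$ and that the hypotheses for (16) hold. Propositions 2 and 4 then give the following orders for small $\epsilon$, with matching upper and lower bounds that are uniform in $b^\epsilon$.

| $h(\xi)$ | exact order of $\Vert x^\epsilon-x^*\Vert$ |
|---|---|
| $1/\xi$ | $\sqrt\epsilon+\Vert\Delta^\epsilon\Vert$ |
| $-\ln\xi$ | $\epsilon+\Vert\Delta^\epsilon\Vert$ |
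| $-\sqrt\xi$ | $\epsilon^2+\Vert\Delta^\epsilon\Vert$ |
| $\xi\ln\xi$ | $e^{-\rho^*/\epsilon}+\Vert\Delta^\epsilon\Vert$ |

In each case, (4) yields only the square root of the upper bound, with an unspecified $\rho$ in place of $\rho^*$. For $b^\epsilon=b$, the rates for these standard functions are largely known or implicit in [AdM91, Gul94, CoS94, CFIM07]. The estimate (16) requires no growth or regularity condition on $h''$.

The objective gap, which is the quantity bounded in [Wee18, MST23], is controlled as well. If $b^\epsilon=b$ and $z\in S^\epsilon$, the gap equals $s_N^Tz_N$. By Proposition 1, $\|z_N\|\le\operatorname{dist}(z,S^*)\le\kappa\|z_N\|$. So the gap has the same order as $\operatorname{dist}(z,S^*)$, with constants depending only on $A$ and $s$.

## 5 Dependence of the Index Set on the Perturbation Parameter

Using two different functions $f_1$ and $f_2$, Tseng showed that the set $K$ in (4) may have to vary with $\epsilon$. He asked whether this can happen for identical functions. We show that it can. As in his example, we construct the derivative by interpolation.

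In this section the constraints are inequalities, $b^\epsilon=b$, and all nonslack $f_j$ equal one function $h$. We call $h$ a *kernel* if it is strictly convex and continuously differentiable on $(0,\infty)$ and $h'(\xi)\to-\infty$ as $\xi\downarrow0$. Tseng's hypotheses on the program then say that $S^*\ne\emptyset$ and that some feasible point has all its nonslack components positive. We call a set $K\subseteq N_\infty$ *valid* if there are $\rho,\tau>0$ such that (4) holds with this $K$ for all small $\epsilon$.

**Proposition 5** *(a) There is a kernel $h$ for which the program*

$$\text{minimize }\ x_1+x_3\quad\text{subject to }\ -2x_1+x_2+2x_3\le0,\quad x\ge0 \tag{17}$$

*satisfies Tseng's hypotheses but has no valid set $K$.*

*(b) For a given kernel $h$, the set $K=N_\infty$ is valid for every linear program satisfying Tseng's hypotheses if and only if*

$$\limsup_{\xi\downarrow0}\ \frac{h'(\xi)}{h'(2\xi)}<\infty. \tag{18}$$

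**Proof.** Write $\sigma:=-h'$. The first part of (4) says that $\epsilon\,\sigma(x_j^\epsilon)\ge\rho$ for all $j\in K$.

(a) The only solution of (17) is $0$, and $(2,1,1)$ is feasible. So the hypotheses hold for every kernel, and $N_\infty=\{1,2,3\}$. Suppose that $x>0$ and that the numbers $\sigma_j:=\sigma(x_j)$ are positive and satisfy

$$2x_1=x_2+2x_3,\qquad \sigma_3=\sigma_1+4\sigma_2. \tag{19}$$

With $\epsilon:=1/(\sigma_1+2\sigma_2)$ and $\lambda:=\epsilon\sigma_2>0$, we then have

$$1-\epsilon\sigma_1-2\lambda=0,\qquad -\epsilon\sigma_2+\lambda=0,\qquad 1-\epsilon\sigma_3+2\lambda=0.$$

These are the optimality conditions for $(P^\epsilon)$, so $x=x^\epsilon$.

Let $\beta_k:=4^k\,k!$. For $k\ge2$, define

$$\begin{array}{lll} y^k:=(7,\ 6,\ 4)/\beta_k, & \sigma^k:=(1,\ k,\ 4k+1)\,\beta_k, & k\text{ even},\\[2pt] y^k:=(k+1,\ 2k,\ 1)/\beta_k,\quad & \sigma^k:=(k,\ 1,\ k+4)\,\beta_k,\quad & k\text{ odd}.\end{array}$$

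Each pair $(y^k,\sigma^k)$ satisfies (19). Within a pair, the components of $y^k$ and of $\sigma^k$ are in strictly opposite order. Moreover, the components of $y^k$ lie in $[1/\beta_k,1/\beta_{k-1})$, and those of $\sigma^k$ lie in $[\beta_k,\beta_{k+1})$.

The points $(y_j^k,\sigma_j^k)$ therefore lie on the graph of a continuous, strictly decreasing function $\sigma$ on $(0,\infty)$, obtained by linear interpolation and any decreasing continuation to the right. This function tends to $\infty$ at $0$. Let $h$ be an antiderivative of $-\sigma$, extended to $0$ by its limit. Then $h$ is a kernel, and $y^k$ solves $(P^\epsilon)$ for

$$\epsilon=\epsilon_k:=1/(\sigma_1^k+2\sigma_2^k).$$

Both $\epsilon_k$ and $y^k$ tend to $0$.

Suppose that $K$ is valid. For even $k$, we have $\epsilon_k\sigma_1^k=1/(2k+1)\to0$, so $1\notin K$. For odd $k$, we have $\epsilon_k\sigma_2^k=1/(k+2)\to0$, so $2\notin K$. Hence $K\subseteq\{3\}$, and the second part of (4) gives $y_2^k\le\tau y_3^k$ for large $k$. This is false, since $y_2^k/y_3^k=2k$ for odd $k$.

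(b) Assume (18). Applying it $\lceil\log_2\kappa\rceil$ times gives a $\gamma>0$ such that $\sigma(\kappa\xi)\ge\gamma\sigma(\xi)$ for all small $\xi$. By (8), for small $\epsilon$ and all $j\in N_\infty$,

$$x_j^\epsilon\le\|x^\epsilon-x^*\|\le\kappa\,(h')^{-1}(-\rho/\epsilon)\le(h')^{-1}(-\gamma\rho/\epsilon).$$

The second inequality in (8) survives when $K$ is enlarged to $N_\infty$. So (8), and hence (4), holds with $K=N_\infty$ and with $\gamma\rho$ in place of $\rho$.

Conversely, consider minimizing $x_1$ subject to $-2x_1+x_2\le0$ and $x\ge0$. Here $N_\infty=\{1,2\}$. For each small $\xi>0$, the point $(\xi,2\xi)$ satisfies the optimality conditions for $(P^\epsilon)$ with $1/\epsilon=\sigma(\xi)+2\sigma(2\xi)$ and multiplier $\epsilon\sigma(2\xi)$. If $K=\{1,2\}$ is valid, then $\sigma(2\xi)\ge\rho/\epsilon\ge\rho\,\sigma(\xi)$ for all small $\xi$. This is (18). ∎

All four kernels in the table of Section 4 satisfy (18), so for them a fixed $K$ is always available when $b^\epsilon=b$. The kernel in part (a) admits no fixed $K$ on (17), but Proposition 2 still determines its error for every $\epsilon>0$, up to factors that depend only on the matrix.
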